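# Movement-Adaptive Variance Reduction for Coarse Correlated Equilibria of General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose MAVR (Movement-Adaptive Variance Reduction), an uncoupled method that computes coarse correlated equilibria (CCE) of *general-sum* convex games at the variance-reduced rate previously known for zero-sum and monotone games. Existing analyses cancel the gradient noise after summing over the players, whereas a CCE requires small regret for each player. In MAVR, every player multiplies its regularization weight by a factor that grows with its own movement. The movement pays for this growth, and the total noise inflicted on the other players stays logarithmic. The updates use no smoothness constant.

We study two variants. For $n$-player games whose utilities average $N$ smooth components, MAVR-FS finds an $\epsilon$-CCE with $\tilde{\mathcal O}(N+\sqrt{nN}\,\epsilon^{-1})$ component gradients. For bimatrix games with $d$ actions and $P\ge d$ nonzero payoffs, MAVR-NF runs in time $\tilde{\mathcal O}(P+\sqrt{Pd}\,\epsilon^{-1})$, compared with the earlier $\tilde{\mathcal O}(\min\{P\epsilon^{-1},d\epsilon^{-2}\})$. A lower bound for all randomized algorithms shows that MAVR-FS is optimal in $n$, $N$ and $\epsilon$ up to logarithmic factors, for Lipschitz and for Hölder continuous gradients.

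## 1 Introduction

We consider a game among $n\ge2$ players, in which player $i$ faces the problem

$$\max_{x_i\in\mathcal X_i}\ u_i(x_i,\mathbf x_{-i}).\tag{1}$$

The set $\mathcal X_i$ is compact and convex, and $u_i$ is concave in $x_i$. No relation among the utilities is assumed. We treat two representations:

$$u_i(\mathbf x)=\begin{cases}\frac1N\sum_{j=1}^N u_{i,j}(\mathbf x)&\text{(Finite-Sum)}\\[2pt] \mathbb E_{\mathbf a\sim x_1\otimes\cdots\otimes x_n}[u_i(\mathbf a)]&\text{(Normal-Form)}.\end{cases}$$

The goal is an $\epsilon$-CCE: a distribution over strategy profiles against which no player gains more than $\epsilon$ by switching to a fixed strategy.

**Motivation.** There are two standard first-order routes to a CCE. Stochastic no-regret learning has cheap iterations, but needs about $\epsilon^{-2}$ of them. Optimistic learning needs about $\epsilon^{-1}$ iterations, but each reads all $N$ components. In zero-sum and monotone games, variance reduction lowers the cost to $N+\sqrt N\epsilon^{-1}$ (Carmon et al., 2019; Alacaoglu and Malitsky, 2022). This leaves open whether the same gain is possible in general-sum games.

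To see the difficulty, let $M_i$ be the accumulated squared distance between the iterates of player $i$ and the points where full gradients were computed. With Lipschitz constant $\beta$ and regularization weight $L$, variance-reduced methods lead to bounds of the schematic form

$$\mathrm{Regret}_i\ \lesssim\ L-LM_i+\frac{\beta^2}{NL}\sum_{i'=1}^nM_{i'}.$$

For $L$ of order $\beta\sqrt{n/N}$, the last two terms cancel in the sum over $i$. This suffices in a monotone game. In a general-sum game regrets can be negative, so their sum does not bound the largest one. A player who hardly moves receives no negative term, yet suffers the noise caused by everyone else.

**Contributions.** We resolve the question up to logarithmic factors.

**(a) Movement-Adaptive Design.** MAVR bounds each $M_i$ by a logarithm, on every sample path and whatever the other players do. A player's update uses only its own gradients and iterates.

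**(b) Faster Equilibrium Computation.** If the component gradients have modulus of continuity $\omega$, then $Q\ge3N$ oracle calls give a CCE with error $\tilde{\mathcal O}\big(\omega(\sqrt{nN/Q})/\sqrt Q\big)$. For Lipschitz gradients, the complexity is $\tilde{\mathcal O}(N+\sqrt{nN}\epsilon^{-1})$ (Theorem 6). For general-sum bimatrix games, we match the zero-sum running time of Carmon et al. (2019) up to logarithms (Theorem 7).

**(c) Matching Lower Bound.** Every randomized algorithm, even a centralized one, has worst-case error $\Omega\big(\omega(\sqrt{nN/Q})/\sqrt Q\big)$ (Theorem 10). Each individual component of the hard game has modulus $\omega$.

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes MAVR, Section 5 states the upper and lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

**Learning in General-Sum Games.** Optimistic learning (Rakhlin and Sridharan, 2013) gives a constant sum of regrets and $\mathcal O(T^{1/4})$ individual regret (Syrgkanis et al., 2015). Daskalakis et al. (2021) made the individual regret polylogarithmic in finite games. Farina et al. (2022) obtained $\mathcal O(\log T)$ in convex games through a logarithmic bound on squared path length. Cautious Optimism (Soleymani et al., 2025) slows down players whose regret is very negative, and our rule has a similar effect. Constant regret is now known in finite games (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026). These methods need exact gradients in every round, so their guarantees cost at least of order $N\epsilon^{-1}$ component evaluations.

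**Variance Reduction.** Our finite-sum estimator is that of SVRG (Johnson and Zhang, 2013). From the zero-sum method of Carmon et al. (2019) we take an inner loop regularized toward a reference point, and the idea of sampling from the difference of two strategies. Alacaoglu and Malitsky (2022) obtain $\mathcal O(N+\sqrt N\epsilon^{-1})$ for monotone variational inequalities. Extensions beyond monotonicity, such as Alizadeh et al. (2024), assume a weak Minty solution. We need neither condition.

**Adaptive Methods Based on Iterate Differences.** Bach and Levy (2019) set step sizes from the movement of the iterates. Ene et al. (2021) use a multiplicative version, in which total squared movement is bounded by the logarithm of the final weight. Such accumulators have been combined with variance reduction for convex minimization (Liu et al., 2022) and for nonconvex conditional gradient methods (Yuan, 2026). We use this accumulator and, like Yuan (2026), charge the estimator's error to its logarithm. In those works the weight stands in for a smoothness constant and enters the rate. Ours may become far larger than the smoothness constant, but it enters the regret with a negative sign.

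**Lower Bounds.** Han et al. (2024) prove an $\Omega(N+\sqrt N\epsilon^{-1})$ bound for convex-concave finite sums under average smoothness. Our bound also captures the number of players and the modulus of continuity. It combines hidden chains (Woodworth and Srebro, 2016; Carmon et al., 2020) with the classical game of naming the larger integer (Wald, 1945).

To our knowledge, no earlier method attains the variance-reduced rate for CCE in general-sum games. Appendix B tabulates the rates.

## 3 Assumptions and Preliminaries

• **Assumptions.** Each $\mathcal X_i$ lies in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Bold letters denote profiles in $\mathcal X=\prod_i\mathcal X_i$, with $\|\mathbf x\|^2:=\sum_i\|x_i\|^2$. We write $F_i:=\nabla_{x_i}u_i$ and $F_{i,j}:=\nabla_{x_i}u_{i,j}$, and $\Delta_d$ is the probability simplex on $[d]$.

**Assumption 1 (Strategy Sets and Utilities).** Each $\mathcal X_i$ is nonempty, compact and convex. It carries a continuous $1$-strongly convex function $\psi_i:\mathcal X_i\to[0,R^2]$, where $R>0$. Each $u_i$ is continuous, and is concave and differentiable in $x_i$.

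Let $D$ be the largest diameter of the sets $\mathcal X_i$. Lemma 12 gives $D^2\le8R^2$.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(r)/r$ is positive and nonincreasing for $r>0$. The main examples are $\omega(r)=\beta r^\nu$ with $\nu\in[0,1]$.

**Assumption 2 (Regularity in the Finite-Sum Setting).** There are $G>0$ and a modulus $\omega$ such that, for all $i,j$ and $\mathbf x,\mathbf x'\in\mathcal X$,

$$\|F_{i,j}(\mathbf x)\|_*\le G,\qquad\|F_{i,j}(\mathbf x)-F_{i,j}(\mathbf x')\|_*\le\omega(\|\mathbf x-\mathbf x'\|).$$

• **Oracles.** In the finite-sum setting, one oracle call takes $(\mathbf x,j)\in\mathcal X\times[N]$ and returns $F_{i,j}(\mathbf x)$ for every $i$. Each player can also compute its regularized best response

$$\mathrm{BR}_i(y,L):=\arg\max_{x\in\mathcal X_i}\ \langle y,x\rangle-L\psi_i(x),\qquad L>0.$$

We denote the maximum value by $\Phi_i(y,L)$. Since $\psi_i\ge0$, this value is nonincreasing in $L$.

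• **Equilibrium Measure.**

**Definition (CCE Gap).** For a distribution $\mu$ on $\mathcal X$, let

$$\mathcal G_i(\mu):=\max_{z\in\mathcal X_i}\mathbb E_{\mathbf x\sim\mu}[u_i(z,\mathbf x_{-i})-u_i(\mathbf x)],\qquad\mathcal G(\mu):=\max_i\mathcal G_i(\mu).$$

We call $\mu$ an $\epsilon$-CCE if $\mathcal G(\mu)\le\epsilon$.

## 4 The Proposed Algorithm

MAVR runs for $K$ epochs. Each epoch computes exact gradients at an anchor profile $\mathbf w_k$ and then takes $q$ cheap steps. The two variants differ in how they estimate gradients during these steps.

### 4.1 Gradient Estimation

Suppose that $\|F_i\|_*\le G$ on $\mathcal X$ for all $i$. A *$(G,\omega)$-estimator* takes two profiles $\mathbf x,\mathbf w$ and uses fresh randomness to return $(e_1,\dots,e_n)$ with

$$\mathbb E[e_i]=F_i(\mathbf x)-F_i(\mathbf w),\qquad\|e_i\|_*\le2G,\qquad\|e_i\|_*\le\omega(\|\mathbf x-\mathbf w\|).\tag{2}$$

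**Finite-Sum Setting (MAVR-FS).** Draw $j$ uniformly from $[N]$ and return $e_i=F_{i,j}(\mathbf x)-F_{i,j}(\mathbf w)$. Assumption 2 implies (2).

**Normal-Form Setting (MAVR-NF).** Each player has $d\ge2$ actions, and payoffs lie in $[-1,1]$. We equip $\mathcal X_i=\Delta_d$ with the $\ell_1$ norm and $\psi_i(x)=\ln d+\sum_ax(a)\ln x(a)$.

Let $W=\sum_l\|x_l-w_l\|_1$. If $W=0$, return zero. Otherwise, draw a player and an action $(l,a_l)$ with probability $|x_l(a_l)-w_l(a_l)|/W$. Independently draw $a_{l'}\sim x_{l'}$ for $l'<l$ and $a_{l'}\sim w_{l'}$ for $l'>l$. Return

$$e_i=W\cdot\operatorname{sign}\big(x_l(a_l)-w_l(a_l)\big)\cdot u_i(\cdot,\mathbf a_{-i})\in\mathbb R^d.\tag{3}$$

### 4.2 Movement-Adaptive Regularization

A player's regularization weight has two parts. The first is a self-normalized accumulator $Z_k$ of its own movement, which limits the noise that the player causes. The second is a standard square-root term in the observed errors, which protects the player against the noise that it receives.

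---

**Algorithm 1: MAVR.** All players run these steps simultaneously. The player index is omitted.

**Input:** epoch length $q$, number of epochs $K$, and $\rho>0$.

Set $S_1=0$, $Z_1=\rho$ and $V_{1,0}=0$. For $k=1,\dots,K$:

**S1)** Set $L_k=Z_k+\frac{\sqrt{V_{k,0}}}{qR}$ and $w_k=\mathrm{BR}(S_k,L_k)$. Obtain $h_k=F(\mathbf w_k)$ and set $U_{k,0}=0$.

**S2)** For $t=1,\dots,q$, set

$$L_{k,t}=Z_k+\tfrac{\sqrt{V_{k,t-1}}}{qR},\qquad x_{k,t}=\mathrm{BR}\Big(S_k+\tfrac{2}{q+t}(U_{k,t-1}+h_k),\ L_{k,t}\Big).$$

Obtain $e_{k,t}$ from the estimator at $(\mathbf x_{k,t},\mathbf w_k)$, and set

$$g_{k,t}=h_k+e_{k,t},\qquad U_{k,t}=U_{k,t-1}+g_{k,t},\qquad V_{k,t}=V_{k,t-1}+\|e_{k,t}\|_*^2.$$

**S3)** Set $S_{k+1}=S_k+U_{k,q}/q$ and $V_{k+1,0}=V_{k,q}$. Update

$$m_k=\tfrac1q\textstyle\sum_{t=1}^q\|x_{k,t}-w_k\|^2,\qquad Z_{k+1}=Z_k\big(1+\tfrac{m_k}{8R^2}\big).$$

**Output:** the uniform distribution $\hat\mu$ over the $qK$ profiles $\mathbf x_{k,t}$.

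---

## 5 Oracle Complexity

**Notation.** Let $T=qK$. When convenient, we index the pairs $(k,t)$ in order by $s\in[T]$. For a fixed player, let $V:=V_{K,q}$ and $L_{K+1}:=Z_{K+1}+\sqrt V/(qR)$. We also define

$$\omega_{k,t}:=\omega(\|\mathbf x_{k,t}-\mathbf w_k\|),\quad\Lambda:=\log_2\Big(2+\frac{21GK}{R\rho}\Big),\quad\bar r:=R\sqrt{\frac{8n\Lambda}K},\quad\Sigma:=\sqrt{2T}\,\omega(\bar r).$$

Assumption 1 holds throughout.

### 5.1 Analysis for a General Estimator

We first show that a player's movement within an epoch produces a negative term in its own regret.

**Lemma 1** (One-Epoch Inequality, Proof in Appendix D.1). Let $\pi_{k,t}:=\min\{\|e_{k,t}\|_*^2/(qL_{k,t}),\ D\|e_{k,t}\|_*\}$. For every player and every $k$,

$$q\big[\Phi(S_{k+1},L_{k+1})-\Phi(S_k,L_k)\big]\le\sum_{t=1}^q\big(\langle g_{k,t},x_{k,t}\rangle+\pi_{k,t}\big)-\frac{qZ_km_k}4.$$

By S3, the negative term equals $2qR^2(Z_{k+1}-Z_k)$, which is twice the cost of raising the weight. The final weight therefore appears in the regret with a minus sign. Regret is at least $-\mathcal O(T)$, so the weight is polynomially bounded. Since the weight is exponential in the movement, the movement is logarithmic.

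**Lemma 2** (Proof in Appendix D.2). With a $(G,\omega)$-estimator, every player satisfies the following on every sample path.

**(a)** For all strategies $z$, $\ \sum_{s=1}^T\langle g_s,z-x_s\rangle\le qR^2(2\rho-Z_{K+1})+6R\sqrt V$.

**(b)** $\sum_{k=1}^Km_k\le8R^2\Lambda$.

Adding the movement bounds controls the noise seen by each player.

**Lemma 3** (Proof in Appendix D.3). On every sample path, $\sum_{s=1}^T\omega_s^2\le\Sigma^2$. In particular, $V\le\Sigma^2$ for every player.

Next we pass from estimated gradients to true gradients.

**Lemma 4** (Proof in Appendix D.4). Fix a player and $\delta\in(0,1)$. With probability at least $1-\delta/n$,

$$\max_z\sum_{s=1}^T\langle F(\mathbf x_s)-g_s,z-x_s\rangle\le\big(3R+D\sqrt{2\ln(n/\delta)}\big)\Sigma.$$

These lemmas yield the main guarantee.

**Theorem 5** (Proof in Appendix D.5). Run MAVR with a $(G,\omega)$-estimator and any $q,K\ge1$ and $\rho>0$. Let $B:=13R+2D\sqrt{\ln(n/\delta)}$. With probability at least $1-\delta$,

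$$\mathcal G(\hat\mu)\le\frac{2R^2\rho}K+\frac B{\sqrt{qK}}\ \omega\Big(R\sqrt{\frac{8n\Lambda}K}\Big).$$

**Remark.** ① The algorithm does not use $\omega$, $G$ or $n$. They determine only how many epochs suffice. ② The anchors are not part of $\hat\mu$. Theorem 5 concerns equilibrium computation, and does not bound regret at every queried point.

For a target accuracy $\epsilon$, we use the choice

$$\rho=\frac{\epsilon K}{4R^2},\qquad\text{so that}\qquad\frac{2R^2\rho}K=\frac\epsilon2\quad\text{and}\quad\Lambda=\log_2\Big(2+\frac{84GR}\epsilon\Big).\tag{4}$$

### 5.2 Analysis for MAVR-FS

With $q=N$, an epoch costs $3N$ oracle calls.

**Theorem 6** (Proof in Appendix E.1). Let Assumption 2 hold with $\omega(r)=\beta r^\nu$, where $\nu\in[0,1]$. With $q=N$ and the choice (4), MAVR-FS finds an $\epsilon$-CCE with probability at least $1-\delta$ within

$$3N+3\big(8nNR^2\Lambda\big)^{\frac\nu{1+\nu}}\Big(\frac{2B\beta}\epsilon\Big)^{\frac2{1+\nu}}$$

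oracle calls. For $\nu=1$, this is

$$\mathcal O\Big(N+\frac{\beta R^2\sqrt{nN}}\epsilon\sqrt{\log\big(2+\tfrac{GR}\epsilon\big)\log\tfrac n\delta}\Big).$$

### 5.3 Analysis for MAVR-NF

Here we count arithmetic operations, with unit cost for exponentials, square roots and uniform random numbers.

**Theorem 7** (Proof in Appendix E.2). Suppose that the $n$ payoff vectors against a pure profile can be read in time $\mathcal O(nd)$. Suppose also that those against a mixed profile can be computed in time $\mathcal O(P)$, where $P\ge nd$. Then MAVR-NF finds an $\epsilon$-CCE with probability at least $1-\delta$ in time

$$\mathcal O\Big(P+\frac{n\sqrt{ndP}}\epsilon\,\log\frac{nd}\delta\,\sqrt{\log\big(2+\tfrac{n\log d}\epsilon\big)}\Big).$$

In particular, a bimatrix game with at most $P\ge d$ nonzero payoffs takes time $\tilde{\mathcal O}(P+\sqrt{Pd}\,\epsilon^{-1})$.

**Remark.** ① The output is a mixture of product distributions, and is a CCE of the finite game in the usual sense. ② For a dense bimatrix game with $\epsilon=1/d$, sampled and optimistic learning both give $\tilde{\mathcal O}(d^3)$. Theorem 7 gives $\tilde{\mathcal O}(d^{5/2})$.

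### 5.4 Lower Bound

In the hard game, two teams climb a ladder, and each team is paid for being ahead of the other. They cannot both be ahead, so some player would gain by jumping to the top. Reaching each new level requires many hidden symbols, and an oracle call reveals only one of them.

Fix a modulus $\omega$ and an integer $Q\ge N$. Set

$$b=\lfloor N/8\rfloor+1,\quad J=\lceil Q/b\rceil+1,\quad A=100JQ,\quad\sigma=\tfrac15\omega\big(\sqrt{n/J}\big),\quad\gamma=\frac\sigma{\sqrt{JN}}.$$

A strategy is an array $y=(y_{l,j})_{l\in[J],j\in[N]}$ with blocks $y_{l,j}\in(JN)^{-1/2}\Delta_A$. It lies in the Euclidean unit ball. Given symbols $\alpha_{l,j}\in[A]$, define

$$c_l(y)=\sqrt{\tfrac JN}\sum_{j=1}^Ny_{l,j}(\alpha_{l,j})\in[0,1],\qquad\chi_l(y)=\max\Big\{0,\frac{4c_l(y)-1}3\Big\},$$

$$\tau_0(y)=1,\qquad\tau_l(y)=\max_{l'\ge l}\chi_{l'}(y),\qquad p_l(y)=\tau_{l-1}(y)-\tau_l(y)\ge0.$$

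Thus $c_l$ scores level $l$, and the weights $p_l$ point to the level above the highest one reached.

Split the players into teams of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with mean strategies $\bar x^1$ and $\bar x^2$. A player $i$ of the first team has components

$$u_{i,j}(\mathbf x)=\sigma\sum_{l=1}^Jp_l(\bar x^2)\,(x_i)_{l,j}(\alpha_{l,j}).\tag{5}$$

For the second team, $\bar x^1$ replaces $\bar x^2$. Every component is linear in the player's own strategy.

**Lemma 8** (Proof in Appendix F.1). For every choice of symbols, the following hold.

**(a)** The game (5) satisfies Assumption 2 with modulus $\omega$ and $G=\sigma$.

**(b)** Every distribution $\mu$ satisfies $\mathcal G(\mu)\ge\frac\gamma2\big(\frac34-\mathbb E_\mu[c_J(\bar x^1)+c_J(\bar x^2)]\big)$.

A good distribution must therefore score well at the top level. The next lemma shows that $Q$ calls do not suffice for this.

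**Lemma 9** (Proof in Appendix F.2). Draw the symbols independently and uniformly. If an algorithm makes at most $Q$ oracle calls, then with probability at least $3/4$ its output $\mu$ satisfies $\mathbb E_\mu[c_J(\bar x^1)+c_J(\bar x^2)]\le1/4$.

**Theorem 10** (Proof in Appendix F.3). Fix $n\ge2$, $N\ge1$, a modulus $\omega$, and a randomized algorithm that makes at most $Q$ oracle calls. In each case below, there is a game with strategy sets inside Euclidean unit balls, satisfying Assumptions 1 and 2, on which the stated bound holds with probability at least $3/4$.

**(a)** If $Q\ge N$ and $G\ge\omega(\sqrt{nN/Q})$, then $\mathcal G(\mu)\ge\dfrac{\omega(\sqrt{nN/Q})}{200\sqrt Q}$.

**(b)** If $Q\le N/2$ and $G>0$, then $\mathcal G(\mu)\ge\dfrac G{4\sqrt N}$.

Together, the upper and lower bounds determine the complexity.

**Corollary 11** (Proof in Appendix F.4). Consider games with strategy sets inside Euclidean unit balls of arbitrary dimension, satisfying Assumption 2 with $\omega(r)=\beta r^\nu$. For $\epsilon<G/(4\sqrt N)$, the number of oracle calls necessary and sufficient to find an $\epsilon$-CCE with probability at least $1/2$ is

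$$\tilde\Theta\Big(\min\Big\{\frac{G^2}{\epsilon^2},\ N+(nN)^{\frac\nu{1+\nu}}\Big(\frac\beta\epsilon\Big)^{\frac2{1+\nu}}\Big\}\Big),$$

where $\tilde\Theta$ hides factors polylogarithmic in $n$ and $G/\epsilon$.

**Remark.** ① For larger $\epsilon$, plain stochastic learning already uses $\tilde{\mathcal O}(N)$ calls. ② The lower bound also holds if the oracle returns utility values, because $u_{i,j}(\mathbf x)=\langle F_{i,j}(\mathbf x),x_i\rangle$ in the hard games.

## 6 Conclusions

We showed that variance reduction accelerates the computation of coarse correlated equilibria without monotonicity. An accumulator of each player's own movement replaces the cancellation across players used in monotone games. The resulting method has near-optimal oracle complexity, and it brings the variance-reduced running time for zero-sum matrix games to general bimatrix games. For Lipschitz gradients, our upper and lower bounds differ by a factor of order $\sqrt{\log(G/\epsilon)\log n}$. We do not know whether this factor can be removed.

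## References

- O. Abbadi, R. Laraki, and P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- Z. Alizadeh, E. Yazdandoost Hamedani, and A. Jalilzadeh. Variance-reduction for variational inequality problems with Bregman distance function. arXiv:2405.10735, 2024.
- F. Bach and K. Y. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. *COLT*, 2019.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
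- A. Ene, H. L. Nguyen, and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.
- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, and T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. *NeurIPS*, 2022.
- Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 2024.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- M. Liu, G. Farina, and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
- Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. *ICML*, 2022.
- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
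- F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- A. Soleymani, G. Piliouras, and G. Farina. Cautious optimism: A meta-algorithm for near-constant regret in general games. *EC*, 2025.
- V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- A. Wald. Generalization of a theorem by v. Neumann concerning zero sum two person games. *Annals of Mathematics*, 1945.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- G. Yuan. Adaptive Lipschitz-free conditional gradient methods for stochastic composite nonconvex optimization. arXiv:2603.06369, 2026.

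# Appendix

Appendix A gives applications, Appendix B compares rates, and Appendix C contains elementary lemmas. Appendices D, E and F prove the results of Section 5.

## A Motivating Applications

**Competing Learners.** When several agents train models on the same $N$ users, each agent's reward from a user may depend on all the models. The empirical utilities are finite sums, and the game is in general neither zero-sum nor monotone. Theorem 6 applies when each utility is concave in the agent's own model and Assumption 2 holds.

**Games with Chance Moves.** Suppose that an extensive-form game with perfect recall begins with one of $N$ equally likely deals. In sequence form, each utility is an average of $N$ multilinear functions. One oracle call is then a traversal of the game tree for a single deal.

## B Comparison with Existing Methods

The first table counts component gradients for Lipschitz games, and shows only the dependence on $N$ and $\epsilon$.

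| Finite-sum method | Games | Complexity |
|---|---|---|
| Stochastic mirror ascent (Nemirovski et al., 2009), run by each player | general-sum | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Farina et al. (2022); Soleymani et al. (2025) | general-sum | $\tilde{\mathcal O}(N\epsilon^{-1})$ |
| Alacaoglu and Malitsky (2022) | monotone | $\mathcal O(N+\sqrt N\epsilon^{-1})$ |
| MAVR-FS | general-sum | $\tilde{\mathcal O}(N+\sqrt N\epsilon^{-1})$ |

The second table gives running times of first-order methods for bimatrix games with $P\ge d$ nonzero payoffs.

| Bimatrix method | Games | Time |
|---|---|---|
| Hedge with sampled actions (see Cesa-Bianchi and Lugosi, 2006) | general-sum | $\tilde{\mathcal O}(d\epsilon^{-2})$ |
| Soleymani and Piliouras (2026) | general-sum | $\mathcal O(P\epsilon^{-1}\log d)$ |
| Carmon et al. (2019) | zero-sum | $\tilde{\mathcal O}(P+\sqrt{Pd}\,\epsilon^{-1})$ |
| MAVR-NF | general-sum | $\tilde{\mathcal O}(P+\sqrt{Pd}\,\epsilon^{-1})$ |

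## C Supporting Lemmas

**Lemma 12.** Fix a player, and let $v=\mathrm{BR}(y,L)$. For all strategies $x,x'$ and dual vectors $\zeta$:

**(a)** $\|x-x'\|^2\le8R^2$. In particular, $D\le3R$.

**(b)** $\langle y,x\rangle-L\psi(x)\le\Phi(y,L)-\frac L2\|x-v\|^2$.

**(c)** $\Phi(y+\zeta,L)\le\Phi(y,L)+\langle\zeta,v\rangle+\frac{\|\zeta\|_*^2}{2L}$.

*Proof.* Part (a) follows from $0\le\psi(\frac{x+x'}2)\le R^2-\frac18\|x-x'\|^2$.

For (b), let $\phi(x)=\langle y,x\rangle-L\psi(x)$. For $\theta\in(0,1)$,

$$\phi(v)\ge\phi(\theta x+(1-\theta)v)\ge\theta\phi(x)+(1-\theta)\phi(v)+\tfrac L2\theta(1-\theta)\|x-v\|^2.$$

Rearrange, divide by $\theta$, and let $\theta\to0$.

For (c), add $\langle\zeta,x\rangle$ to (b), use $\langle\zeta,x-v\rangle-\frac L2\|x-v\|^2\le\frac{\|\zeta\|_*^2}{2L}$, and maximize over $x$. ∎

**Lemma 13.** For a modulus $\omega$, $r>0$ and $a\ge0$,

$$\omega(r)\min\{1,a/r\}\le\omega(a)\le\omega(r)\max\{1,a/r\}.$$

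*Proof.* If $0<a\le r$, then $\omega(a)\le\omega(r)$ and $\omega(a)/a\ge\omega(r)/r$. If $a\ge r$, both inequalities are reversed. The case $a=0$ follows from $0\le\omega(0)\le\omega(r)$. ∎

The next lemma is a variant of an inequality used by Orabona and Pál (2018).

**Lemma 14.** Let $a_s,\pi_s\ge0$ and $V_s=\sum_{s'\le s}a_{s'}^2$, with $V_0=0$. If $\pi_s\sqrt{V_{s-1}}\le Ra_s^2$ and $\pi_s\le3Ra_s$ for all $s$, then $\sum_{s=1}^T\pi_s\le5R\sqrt{V_T}$.

*Proof.* If $a_s=0$, then $\pi_s=0$. Otherwise,

$$\pi_s\big(\sqrt{V_s}+\sqrt{V_{s-1}}\big)\le\pi_s\big(2\sqrt{V_{s-1}}+a_s\big)\le5Ra_s^2=5R(V_s-V_{s-1}).$$

In both cases $\pi_s\le5R(\sqrt{V_s}-\sqrt{V_{s-1}})$, and the sum telescopes. ∎

## D Proofs for Section 5.1

### D.1 Proof of Lemma 1

Fix a player and an epoch $k$, and drop $k$ from $x_{k,t},e_{k,t},g_{k,t},U_{k,t}$ and $\pi_{k,t}$. By construction,

$$Z_k\le L_k=L_{k,1}\le\dots\le L_{k,q}\le L_{k+1}.$$

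Set $L_{k,0}:=L_k$. For $0\le t\le q$, define

$$\Gamma_t(x):=\Phi(S_k,L_k)-\langle S_k,x\rangle+L_{k,t}\psi(x),\qquad H_t(x):=\langle U_t,x\rangle-\tfrac{q+t}2\Gamma_t(x),$$

and let $H_t^*:=\max_xH_t(x)$. Since $\psi\ge0$, Lemma 12(b) gives, for $t\ge1$,

$$\Gamma_t(x)\ge\Gamma_{t-1}(x)\ge\Gamma_0(x)\ge\tfrac{Z_k}2\|x-w_k\|^2.\tag{6}$$

**The Endpoints.** We have $U_0=0$, $\Gamma_0\ge0$ and $\Gamma_0(w_k)=0$, so $H_0^*=0$. Since $S_{k+1}=S_k+U_q/q$,

$$H_q^*=q\big[\Phi(S_{k+1},L_{k,q})-\Phi(S_k,L_k)\big]\ge q\big[\Phi(S_{k+1},L_{k+1})-\Phi(S_k,L_k)\big].\tag{7}$$

**Bounding $H_t^*-H_t(x_t)$.** Let $y_t=S_k+\frac2{q+t}(U_{t-1}+h_k)$, so that $x_t=\mathrm{BR}(y_t,L_{k,t})$. Because $U_t=U_{t-1}+h_k+e_t$,

$$H_t(x)=\langle e_t,x\rangle+\tfrac{q+t}2\big[\langle y_t,x\rangle-L_{k,t}\psi(x)-\Phi(S_k,L_k)\big].$$

For every $x$, it follows that

$$H_t(x)-H_t(x_t)\overset{①}\le\langle e_t,x-x_t\rangle-\tfrac{qL_{k,t}}4\|x-x_t\|^2\overset{②}\le\pi_t.\tag{8}$$

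Step ① applies Lemma 12(b) and $q+t\ge q$. In step ②, maximizing over $\|x-x_t\|$ gives the first term in the definition of $\pi_t$, and $\|x-x_t\|\le D$ gives the second.

**Bounding $H_t(x_t)$.** We have

$$\begin{aligned}H_t(x_t)&=\langle U_{t-1},x_t\rangle-\tfrac{q+t-1}2\Gamma_t(x_t)+\langle g_t,x_t\rangle-\tfrac12\Gamma_t(x_t)\\&\overset{①}\le H_{t-1}^*+\langle g_t,x_t\rangle-\tfrac{Z_k}4\|x_t-w_k\|^2,\end{aligned}\tag{9}$$

where step ① applies (6) to both occurrences of $\Gamma_t$.

Combining (8) and (9) gives

$$H_t^*-H_{t-1}^*\le\langle g_t,x_t\rangle+\pi_t-\tfrac{Z_k}4\|x_t-w_k\|^2.$$

Summing over $t$ and using (7) proves the lemma. ∎

### D.2 Proof of Lemma 2

**Part (a).** By S3, $Z_km_k/4=2R^2(Z_{k+1}-Z_k)$. Since $qL_{k,t}\ge\sqrt{V_{k,t-1}}/R$ and $D\le3R$, Lemma 14 applies with $a_s=\|e_s\|_*$. Also $\Phi(S_1,L_1)\le0$, because $S_1=0$. Summing Lemma 1 over $k$ therefore gives

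$$q\Phi(S_{K+1},L_{K+1})\le\sum_s\langle g_s,x_s\rangle+5R\sqrt V-2qR^2(Z_{K+1}-\rho).$$

On the other hand, $qS_{K+1}=\sum_sg_s$ and $\psi(z)\le R^2$. Hence

$$q\Phi(S_{K+1},L_{K+1})\ge\sum_s\langle g_s,z\rangle-qR^2Z_{K+1}-R\sqrt V.$$

These two inequalities give (a).

**Part (b).** By (2), $\|g_s\|_*\le3G$ and $\sqrt V\le2GT$. The left side of (a) is thus at least $-3GDT\ge-9GRT$, and

$$qR^2Z_{K+1}\le2qR^2\rho+21GRT.$$

Since $T=qK$, this says that $Z_{K+1}/\rho\le2^\Lambda$. Lemma 12(a) gives $m_k/(8R^2)\in[0,1]$, and $1+a\ge2^a$ on that interval. Therefore

$$2^\Lambda\ge\frac{Z_{K+1}}\rho=\prod_{k=1}^K\Big(1+\frac{m_k}{8R^2}\Big)\ge2^{\sum_km_k/(8R^2)}.\qquad∎$$

### D.3 Proof of Lemma 3

Summing Lemma 2(b) over the players gives

$$\sum_{k,t}\|\mathbf x_{k,t}-\mathbf w_k\|^2\le8qnR^2\Lambda=T\bar r^2.$$

By Lemma 13, $\omega(a)^2\le\omega(\bar r)^2(1+a^2/\bar r^2)$ for all $a\ge0$. Hence $\sum_s\omega_s^2\le2T\omega(\bar r)^2=\Sigma^2$. Finally, $\|e_s\|_*\le\omega_s$ by (2). ∎

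### D.4 Proof of Lemma 4

We use the auxiliary-sequence argument of Nemirovski et al. (2009). Let $\mathcal F_s$ be generated by the first $s$ estimator calls. The profile $\mathbf x_s$, its anchor, and $\omega_s$ are $\mathcal F_{s-1}$-measurable. By (2),

$$\zeta_s:=F(\mathbf x_s)-g_s=\mathbb E[e_s\mid\mathcal F_{s-1}]-e_s,\qquad\|\zeta_s\|_*\le2\omega_s.$$

Set $\lambda=\sqrt2\,\Sigma/R$, which is deterministic. Define $Y_s=\sum_{s'\le s}\zeta_{s'}$ and $v_s=\mathrm{BR}(Y_{s-1},\lambda)$.

**The Comparator Term.** Summing Lemma 12(c) and using $\Phi(0,\lambda)\le0$, we obtain, for every $z$,

$$\langle Y_T,z\rangle-\lambda R^2\le\Phi(Y_T,\lambda)\le\sum_s\langle\zeta_s,v_s\rangle+\sum_s\frac{\|\zeta_s\|_*^2}{2\lambda}.$$

Lemma 3 then gives

$$\sum_s\langle\zeta_s,z-v_s\rangle\le\lambda R^2+\frac{2\Sigma^2}\lambda\le3R\Sigma.\tag{10}$$

**The Martingale Term.** Let $X_s=\langle\zeta_s,v_s-x_s\rangle$. Given $\mathcal F_{s-1}$, this variable has mean zero. It lies in an interval of length $2D\omega_s$, because $|\langle e_s,v_s-x_s\rangle|\le D\omega_s$. Applying Hoeffding's lemma successively gives, for every $\theta>0$,

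$$\mathbb E\exp\Big(\theta\sum_sX_s-\tfrac12\theta^2D^2\sum_s\omega_s^2\Big)\le1.$$

Since Lemma 3 holds on every sample path, $\mathbb E\exp(\theta\sum_sX_s)\le\exp(\theta^2D^2\Sigma^2/2)$. By the Chernoff bound, $\sum_sX_s\le D\Sigma\sqrt{2\ln(n/\delta)}$ with probability at least $1-\delta/n$. Adding (10) completes the proof. ∎

### D.5 Proof of Theorem 5

With probability at least $1-\delta$, Lemma 4 holds for all players. On this event, each player $i$ satisfies

$$T\,\mathcal G_i(\hat\mu)\overset{①}\le\max_z\sum_s\langle F(\mathbf x_s),z-x_s\rangle\overset{②}\le2qR^2\rho+6R\Sigma+\big(3R+D\sqrt{2\ln(n/\delta)}\big)\Sigma.$$

Step ① is the concavity of $u_i$ in $x_i$. Step ② combines Lemmas 2(a), 3 and 4. Divide by $T=qK$, substitute $\Sigma=\sqrt{2T}\,\omega(\bar r)$, and use $9\sqrt2\le13$. ∎

## E Proofs for Sections 5.2 and 5.3

### E.1 Proof of Theorem 6

Under (4), $\Lambda$ does not depend on $K$. For $\omega(r)=\beta r^\nu$, Theorem 5 reads

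$$\mathcal G(\hat\mu)\le\frac\epsilon2+\frac{B\beta(8nR^2\Lambda)^{\nu/2}}{\sqrt q\,K^{(1+\nu)/2}}.$$

The right side is at most $\epsilon$ whenever

$$K\ge K_0:=\Big(\frac{(2B\beta/\epsilon)^2(8nR^2\Lambda)^\nu}q\Big)^{\frac1{1+\nu}}.\tag{11}$$

An epoch uses $N$ calls at the anchor and two calls per inner step. With $q=N$ and $K=\lceil K_0\rceil$, the total is at most $3N+3NK_0$, which is the stated bound. The form for $\nu=1$ follows from $B=\mathcal O(R\sqrt{\log(n/\delta)})$. ∎

### E.2 Proof of Theorem 7

**The Estimator.** We have $F_i(\mathbf x)=\sum_{\mathbf a}(\bigotimes_lx_l)(\mathbf a)\,u_i(\cdot,\mathbf a_{-i})$. Moreover,

$$\bigotimes_lx_l-\bigotimes_lw_l=\sum_{l=1}^nx_1\otimes\cdots\otimes x_{l-1}\otimes(x_l-w_l)\otimes w_{l+1}\otimes\cdots\otimes w_n.$$

Hence the estimator (3) has mean $F_i(\mathbf x)-F_i(\mathbf w)$. It also satisfies

$$\|e_i\|_\infty\le W\le\min\{2n,\ \sqrt n\,\|\mathbf x-\mathbf w\|\}.$$

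So (2) holds with $G=n$ and $\omega(r)=\sqrt n\,r$. By Pinsker's inequality, Assumption 1 holds with $R^2=\ln d$ and $D=2$.

**The Running Time.** Take $q=\lceil P/(nd)\rceil$. The map $\mathrm{BR}$ is a softmax, so one inner step for all players costs $\mathcal O(nd)$. An epoch therefore costs $\mathcal O(P)$.

Choose $\rho$ by (4), and apply (11) with $\nu=1$ and $\beta=\sqrt n$. The total time is

$$\mathcal O\big(P(1+K_0)\big)=\mathcal O\Big(P+\frac{n\sqrt{ndP}\,BR\sqrt\Lambda}\epsilon\Big).$$

Here $BR=\mathcal O(\log(nd/\delta))$ and $\Lambda=\mathcal O(\log(2+n\log(d)/\epsilon))$.

For a bimatrix game, store each payoff matrix as sparse lists indexed by the opponent's action. A payoff vector against a pure action is then read in time $\mathcal O(d)$. Both exact gradients take time linear in $d$ plus the number of nonzero payoffs. ∎

## F Proofs for Section 5.4

### F.1 Proof of Lemma 8

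**Part (a).** By symmetry, consider a player of the first team. The gradient $F_{i,j}(\mathbf x)$ has entry $\sigma p_l(\bar x^2)$ in coordinate $(l,j,\alpha_{l,j})$ for each $l$, and is zero elsewhere. Since $p\ge0$ and $\sum_lp_l\le1$,

$$\|F_{i,j}(\mathbf x)\|\le\sigma,\qquad\|F_{i,j}(\mathbf x)-F_{i,j}(\mathbf x')\|=\sigma\|p(\bar x^2)-p(\bar x'^2)\|\le2\sigma.$$

We bound the Euclidean Lipschitz constant of each map in the chain $\mathbf x\mapsto\bar x^2\mapsto c\mapsto\chi\mapsto p$. Each team has at least $n/3$ members, so the first constant is at most $\sqrt{3/n}$. Different levels use disjoint coordinates, so by Cauchy–Schwarz the second is at most $\sqrt J$. The third is at most $4/3$.

For the last map, fix a total order $\succ$ on $[J]$. Consider the closed convex cell of vectors $\chi\in[0,1]^J$ with $\chi_l\ge\chi_{l'}$ whenever $l\succ l'$. Let $l_1<\dots<l_m=J$ be the indices that exceed all later indices in the order $\succ$. On this cell,

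$$p_1=1-\chi_{l_1},\qquad p_{l_\kappa+1}=\chi_{l_\kappa}-\chi_{l_{\kappa+1}}\quad(1\le\kappa<m),$$

and all other entries of $p$ vanish. Each coordinate of $\chi$ appears at most twice, so $\|p-p'\|^2\le4\|\chi-\chi'\|^2$ within the cell. Any segment splits into finitely many pieces, each contained in one cell. The map is therefore $2$-Lipschitz everywhere.

The product of the four constants is $\frac8{\sqrt3}\sqrt{J/n}\le5\sqrt{J/n}$. With $r_0=\sqrt{n/J}$, we conclude that

$$\|F_{i,j}(\mathbf x)-F_{i,j}(\mathbf x')\|\le5\sigma\min\Big\{1,\frac{\|\mathbf x-\mathbf x'\|}{r_0}\Big\}\overset{①}\le\omega(\|\mathbf x-\mathbf x'\|),$$

where step ① follows from $5\sigma=\omega(r_0)$ and Lemma 13.

**Part (b).** Fix a profile. Superscripts $1$ and $2$ denote evaluation at $\bar x^1$ and $\bar x^2$. Averaging (5) over $j$ gives $u_i(\mathbf x)=\gamma\sum_lp_l^2c_l(x_i)$ for the first team, and symmetrically for the second.

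Since $c_l$ is linear, the average utilities of the two teams add up to

$$\gamma\sum_l\big(p_l^2c_l^1+p_l^1c_l^2\big)\overset{①}\le\gamma\Big(\frac12+\frac34\sum_l\big(p_l^2\tau_l^1+p_l^1\tau_l^2\big)\Big)\overset{②}\le\frac54\gamma.$$

Step ① follows from $c_l\le\frac14+\frac34\tau_l$ and $\sum_lp_l\le1$. Step ② follows by summing the identity

$$\tau_{l-1}^1\tau_{l-1}^2-\tau_l^1\tau_l^2=p_l^2\tau_l^1+p_l^1\tau_l^2+p_l^1p_l^2$$

over $l$ and dropping the nonnegative products $p_l^1p_l^2$.

Let $z^\star$ put all the mass of each block $(l,j)$ on $\alpha_{l,j}$, so that $c_l(z^\star)=1$ for every $l$. Note that $\tau_J=\chi_J\le c_J$. A player of the first team who switches to $z^\star$ receives $\gamma(1-\tau_J^2)\ge\gamma(1-c_J^2)$, and symmetrically for the second team.

The average gains of the two teams thus add up to at least $\gamma(\frac34-c_J^1-c_J^2)$. After taking expectations under $\mu$, each team's average gain is at most $\mathcal G(\mu)$. This proves (b). ∎

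### F.2 Proof of Lemma 9

Condition on the algorithm's internal randomness, which is independent of the symbols. We may assume that it makes exactly $Q$ calls. Assign call $t$ to batch $k(t)=\lceil t/b\rceil\le J-1$.

**A Truncated Oracle.** In batch $k$, the truncated oracle answers as the true oracle does, except that it replaces $\chi_l$ by $0$ for all $l\ge k$. Then $p_l=0$ for $l>k$. Its answer to $(\mathbf x,j)$ depends only on the query, the symbols of levels below $k$, and $\alpha_{k,j}$.

Run the algorithm against this oracle. At the start of batch $k$, reveal all symbols of levels below $k$. When a call $(\mathbf x,j)$ of batch $k$ is answered, reveal $\alpha_{k,j}$. Every query, and the final output, is determined by the symbols revealed before it. So is the position of the next revealed symbol. Consequently, given the past, the unrevealed symbols remain independent and uniform.

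**The Two Oracles Rarely Differ.** Consider call $t$ just before it is answered. Fix a level $l\ge k(t)$, and let $y$ be one of the two team means in the query.

At most $b-1\le N/8$ symbols of level $l$ have been revealed. Each contributes at most $1/N$ to $c_l(y)$, for a total of at most $1/8$. Each unrevealed symbol contributes $1/(AN)$ in conditional expectation. Markov's inequality gives

$$\Pr[c_l(y)>1/4]\le8/A.$$

Take a union bound over calls, levels and teams. Except with probability $16JQ/A$, every $\chi_l$ that the truncated oracle replaces is already zero. On this event, induction over the calls shows that the true and truncated runs coincide.

**The Output.** The truncated run never reveals a symbol of level $J$, so its output $\mu$ is independent of that level. The nonnegative random variable $\mathbb E_\mu[c_J(\bar x^1)+c_J(\bar x^2)]$ therefore has mean $2/A$. It exceeds $1/4$ with probability at most $8/A$.

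The total failure probability is at most $(16JQ+8)/A\le0.24$. ∎

### F.3 Proof of Theorem 10

In both parts, Assumption 1 holds with $\psi_i=\frac12\|\cdot\|^2$. It suffices to prove the probability bound for random symbols, since averaging then gives a fixed choice of symbols with the same bound.

**Part (a).** Since $N/8<b\le N$ and $Q\ge N$,

$$\frac QN\le J\le\frac{8Q}N+2\le\frac{10Q}N.$$

The first inequality gives $\sigma\le\omega(\sqrt{nN/Q})\le G$, so Lemma 8(a) verifies Assumption 2. By Lemmas 8(b) and 9, with probability at least $3/4$,

$$\mathcal G(\mu)\ge\frac\gamma4=\frac{\omega(\sqrt{n/J})}{20\sqrt{JN}}\ge\frac{\omega\big(\sqrt{nN/(10Q)}\big)}{20\sqrt{10Q}}\overset{①}\ge\frac{\omega(\sqrt{nN/Q})}{200\sqrt Q},$$

where step ① is Lemma 13.

**Part (b).** Let a strategy consist of $N$ blocks in $N^{-1/2}\Delta_{16}$. Draw independent uniform symbols $\alpha_j\in[16]$, and set $u_{i,j}(\mathbf x)=G\,(x_i)_j(\alpha_j)$. The gradients are constant with norm $G$, so Assumption 2 holds for every modulus.

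Write $c(y)=N^{-1/2}\sum_jy_j(\alpha_j)$. Then $u_1(\mathbf x)=Gc(x_1)/\sqrt N$, and the maximum of $c$ is $1$. Each call reveals at most one symbol, so the revealed symbols contribute at most $1/2$ to $\mathbb E_\mu[c(x_1)]$. The other symbols contribute at most $1/16$ in expectation, and hence at most $1/4$ with probability at least $3/4$. On this event, $\mathcal G_1(\mu)\ge G/(4\sqrt N)$. ∎

### F.4 Proof of Corollary 11

**Upper Bound.** Apply Theorem 6 with $\psi_i=\frac12\|\cdot\|^2$, $R=1$ and $\delta=1/2$. This gives the second term of the minimum. Assumption 2 also holds with the constant modulus $2G$. With that modulus, Theorem 6 gives $\tilde{\mathcal O}(N+G^2/\epsilon^2)$, and $N\le G^2/\epsilon^2$ by the assumption on $\epsilon$.

**Lower Bound.** Suppose that $Q$ calls suffice. Theorem 10(b) implies $Q>N/2$. Hence $Q':=\max\{Q,N\}\le2Q$, and $Q'$ calls also suffice.

Apply Theorem 10(a) with budget $Q'$ and modulus $\min\{\beta r^\nu,G\}$. The resulting game belongs to the class under consideration. An event of probability at least $3/4$ must meet the success event, so

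$$\epsilon\ge\frac{\min\{\beta(nN/Q')^{\nu/2},\ G\}}{200\sqrt{Q'}}.$$

Solving for $Q'$ gives

$$Q'\ge\min\Big\{(nN)^{\frac\nu{1+\nu}}\Big(\frac\beta{200\epsilon}\Big)^{\frac2{1+\nu}},\ \Big(\frac G{200\epsilon}\Big)^2\Big\}.$$

Together with $Q'\ge N$ and $Q\ge Q'/2$, this proves the claim. ∎
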